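# An Arcsine Law for the Convergence Rate of SGD in Over-Parameterized Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based models are trained on mini-batches, but the convergence theory for Gaussian mixture students mostly concerns population gradients. When a student with $n$ means is fitted to one Gaussian from a distant random initialization, population gradient descent keeps one mean, expels the others, and has loss $\tau^{-1+o(1)}$ after $\tau$ iterations (Zhang et al., 2025). We show that this exponent does not survive sampling, for any fixed batch size and any step size in $(0,1)$. Write the loss of stochastic gradient descent (SGD) as $\tau^{-\Gamma_\tau}$. On an escape event that has high probability under the same initialization, $\Gamma_\tau$ converges in distribution to an unbounded random variable that is almost surely larger than $1$. Its law depends on $n$ alone. For $n=2$ the description is global: from every initialization, SGD either recovers both means or escapes, and given escape the limiting exponent is $B^{-2}$ with $B\sim\mathrm{Beta}(1/4,3/4)$. This fast convergence holds only in probability. Along almost every escaping trajectory the loss has arbitrarily high spikes, and for $n\ge3$ all the means take turns at the ground truth forever.

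## 1 Introduction

Gaussian mixtures are among the few nonlinear models in which the training dynamics of score matching can be followed in detail. Shah et al. (2023) analyzed exactly parameterized students. Zhang et al. (2025) considered an over-parameterized student with $n$ means, a single Gaussian teacher, and a fixed noise level. They found that when the means start at random near a point far from the teacher, one converges and the other $n-1$ drift to infinity. The loss is then $O(1/\tau)$ and eventually exceeds $\tau^{-1-\epsilon}$ for every $\epsilon>0$ (their Corollary 3.6 and Theorem 3.7).

Those results concern the population gradient, and stochastic optimizers are left open there. It would be natural to expect SGD to have the same exponent. The problem is realizable, the data are Gaussian, and the stochastic gradient is unbiased and has moments of all orders. However, an expelled mean is pushed only by the exponentially rare samples that fall about halfway to it. This leads to our question:

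> *When the surplus means are expelled by individual samples, at what rate does the loss converge?*

The answer is that the exponent itself is random. Our contributions, valid for every dimension, batch size, and step size in $(0,1)$, are the following.

- From every initialization, SGD almost surely recovers all means or diverges, so no stationary point with positive loss can trap it. For $n=2$, divergence coincides with the escape event defined below (Theorem 2.1).
- Escape has high probability under distant Gaussian initialization, and under any initialization whose distances to the teacher are well separated (Theorem 3.1).
- Given escape, the convergence exponent has a limit law on $(1,\infty)$, so SGD is polynomially faster than the lower bound for gradient descent. We identify this law for every $n$ and determine its tail. For $n=2$ it is the inverse square of a generalized arcsine variable (Theorem 3.2).
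- Given escape, the loss is almost surely unbounded and no mean converges. For $n\ge3$, every mean returns arbitrarily close to the teacher infinitely often (Theorem 3.3).

### 1.1 Related Works

**Over-parameterized Gaussian mixtures.** The closest work is Zhang et al. (2025), from which we take the model and the gradient formula. They also identified the scale $e^{-r^2/8}$ of the loss due to a mean at distance $r$, and the role of samples near the midpoint. Tyurin (2026) restores global parameter convergence by reversing the Fisher divergence. For the likelihood objective, Xu et al. (2024) and Zhou et al. (2025) prove global convergence of gradient EM, and Wang et al. (2026) accelerate its local phase. Strasman et al. (2026) study SGD for denoising score matching, with stationarity bounds and neural tangent kernel guarantees.

**Constant-step SGD.** Under interpolation and suitable smoothness or growth conditions, SGD has the same order of convergence as gradient descent (Ma et al., 2018; Vaswani et al., 2019). This persists for finite separable data, where the minimizer is at infinity (Nacson et al., 2019). Şimşekli et al. (2019) model gradient noise by stable laws, Gürbüzbalaban et al. (2021) derive heavy-tailed stationary laws from multiplicative noise, and Gess and Heydecker (2026) study loss spikes by large deviations. Here a stable law arises from Gaussian tails passed through a softmax, and it changes the convergence exponent.

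**Arcsine laws and queues.** The generalized arcsine law for stable subordinators is due to Dynkin and Lamperti (see Bertoin, 1996). It also governs aging in trap models (Ben Arous and Černý, 2008). We are not aware of an earlier appearance of it as an optimization exponent. Our limit process is a variant of the queueing recursion of Kiefer and Wolfowitz (1955). Our separation argument is a quantitative version of the fact that independent stable ranges of index below $1/2$ do not meet (Hawkes, 1977).

### 1.2 Key Challenges

**The mean gradient is atypical.** At distance $r$, the population gradient is dominated by samples that would move a mean by order $r^3$. SGD typically moves farther out before it sees any such sample. We therefore cannot treat SGD as a perturbation of gradient descent.

**The surviving mean also moves.** A sample that pushes an outer mean pushes the mean at the ground truth by about the same amount. Another mean may then be closest and take its place. Two outer means at nearly equal distances could also share their updates, so we must exclude such near-ties over an infinite time horizon.

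### 1.3 Preliminaries

**Our setting.** Fix $n\ge2$, $d\ge1$, a batch size $b\ge1$, and a step size $\eta\in(0,1)$. Put $m=n-1$. At any fixed noise level, a translation makes the teacher $\mathcal N(0,I_d)$. The student has means $\mu_0,\dots,\mu_m\in\mathbb R^d$ and score $v(x)-x$, where

$$
w_i(x)=\frac{e^{-\|x-\mu_i\|^2/2}}{\sum_j e^{-\|x-\mu_j\|^2/2}},\qquad v(x)=\sum_iw_i(x)\mu_i .
$$

The score matching loss is $\mathcal L=\mathbb E_{x\sim\mathcal N(0,I_d)}\|v(x)\|^2$. Each SGD iteration draws $b$ fresh samples and sets

$$
\mu_i\leftarrow\mu_i-\frac\eta b\sum_{x\in\text{batch}}g_i(x),\qquad
g_i(x)=\nabla_{\mu_i}\|v(x)\|^2=2w_i\big[v+\langle v,\mu_i-v\rangle(x-\mu_i)\big]. \tag{1}
$$

For two means, write $\Delta=\mu_1-\mu_0$, $u=\log(w_1/w_0)$, and $w=e^u/(1+e^u)$. Then $v=\mu_0+w\Delta$ and

$$
g_0=2(1-w)v-2\lambda(x-\mu_0),\qquad g_1=2wv+2\lambda(x-\mu_1),\qquad \lambda=w(1-w)\langle v,\Delta\rangle. \tag{2}
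$$

Let $\mathcal L_\tau$ be the population loss at iteration $\tau$, and define

$$
\Gamma_\tau=\frac{\log(1/\mathcal L_\tau)}{\log\tau},\qquad \operatorname{gap}(\mu)=\min_{i\ne j}\big|\|\mu_i\|-\|\mu_j\|\big| .
$$

The *recovery* and *escape* events are

$$
\mathcal R=\{\mu_i^{(\tau)}\to0\text{ for all }i\},\qquad \mathcal E=\Big\{\sup_\tau\operatorname{gap}(\mu^{(\tau)})=\infty\Big\}.
$$

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n,d,b,\eta$.

**The limit process.** For $y=(y_1,\dots,y_m)$ with $0\le y_1\le\dots\le y_m$ and $s\ge0$, define $T_sy$ by sorting the list

$$
(s,\ y_1+s,\ y_2,\dots,y_m)
$$

and deleting its smallest entry. Then $T_0y=y$ and $T_sy\ge y$ coordinatewise. Since sorting is nonexpansive,

$$
\|T_sy-T_{s'}y'\|_\infty\le\|y-y'\|_\infty+|s-s'|. \tag{3}
$$

Take a Poisson process of *jumps* $(t,s)$ on $(0,\infty)^2$ with intensity $dt\,\Pi(ds)$, where $\Pi((s,\infty))=s^{-1/4}$. The total size $Z(t)$ of the jumps up to time $t$ is a stable subordinator of index $1/4$.

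Define $Y(t)$ by applying the maps $T_s$ for these jumps, in time order, to the zero vector. More precisely, use the jumps larger than $\epsilon$ and let $\epsilon\to0$; the limit exists by (3). Finally, set

$$
\sigma_R=\inf\{t:Y_1(t)>R\},\qquad D_n=Y_1(\sigma_1).
$$

## 2 Warm Up: SGD Either Recovers or Diverges

We first describe the possible outcomes from an arbitrary initialization.

**Theorem 2.1.** *For every initialization:*

*(a) $\mathbb P(\mathcal R)>0$, and almost surely either $\mathcal R$ occurs or $\max_i\|\mu_i^{(\tau)}\|\to\infty$.*

*(b) If $n=2$, then $\mathbb P(\mathcal R\cup\mathcal E)=1$.*

In particular, the stationary points with positive loss found by Zhang et al. (2025, Theorem 3.1) do not trap SGD. Since recovery always has positive probability, the results of Section 3 are stated conditionally on escape. The proof is in Appendix B.

**Proof Sketch.** Near the origin, $\sum_i\|\mu_i\|^2$ is a supermartingale. From any state, a batch lying far out in the direction of the largest mean contracts that mean and barely moves the others. Recovery therefore has probability bounded below on bounded sets, and a zero–one law gives (a). For (b), two distant means either separate in norm or are so close together that their midpoint contracts. ∎

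## 3 Convergence in the Escape Regime

### 3.1 Distant Initialization Leads to Escape

**Theorem 3.1.**

*(a) If $\operatorname{gap}(\mu^{(0)})\ge K$, then $\mathbb P(\mathcal E)\ge1-CK^{-1/8}$.*

*(b) If the means are initialized independently from $\mathcal N(\mu_{\rm init},I_d)$, then $\mathbb P(\mathcal E)\to1$ as $\|\mu_{\rm init}\|\to\infty$.*

Part (b) is the initialization under which gradient descent has exponent $1$. The proof is in Appendix D.3.

**Proof Sketch.** The closest mean quickly reaches the origin. The norms $y_1<\dots<y_m$ of the others then move by heavy-tailed jumps. We show that

$$A\sum_i y_i^{-1/8}+\sum_{i<j}(y_j-y_i)^{-1/8},$$

suitably truncated, is a supermartingale for a large constant $A$. Its expected decrease bounds the total probability that our description of the dynamics ever fails. ∎

### 3.2 The Convergence Exponent Is Random and Larger Than One

The following is our main result.

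**Theorem 3.2.** *For any deterministic or random initialization with $\mathbb P(\mathcal E)>0$, conditionally on $\mathcal E$,*

$$
\frac{\log(1/\mathcal L_\tau)}{\log\tau}\ \longrightarrow\ D_n^2\qquad\text{in distribution as }\tau\to\infty .
$$

*Almost surely $1<D_n<\infty$, and $\mathbb P(D_n^2>a)\asymp a^{-\lfloor n/2\rfloor/8}$ for $a\ge1$. For $n=2$, the variable $1/D_2$ has the $\mathrm{Beta}(1/4,3/4)$ density*

$$
\frac1{\pi\sqrt2}\,z^{-3/4}(1-z)^{-1/4},\qquad 0<z<1 .
$$

The limit does not depend on $d$, $b$, or $\eta$. Thus no fixed batch size, however large, reproduces the population exponent. For $n=2$ the limiting exponent has median about $115$, and Theorem 2.1(b) shows that $\mathcal L_\tau\to0$ in probability from every initialization. The proof is in Appendix D.4, with the central one-round estimate in Appendix C.

**Proof Sketch.** Suppose $\mu_0\approx0$ and the next closest mean $\mu_1$ has norm $r$.

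**Stage 1: one kick.** The log-odds $u$ is approximately $\mathcal N(-r^2/2,r^2)$, whose density near zero is proportional to $e^{-u/2}$. By (2), a sample with moderately negative $u$ moves both $\mu_0$ and $\mu_1$ in the direction of $\mu_1$ by

$$S\approx(\eta/b)\,r^3e^{2u}.$$

Hence $\mathbb P(S>s)\propto s^{-1/4}$. After this kick, whichever mean is closest returns to the origin. The outer norms have thus undergone the map $T_S$, and by (3) they follow $Y$.

**Stage 2: the clock.** At distance $r$, the wait for a kick is $e^{r^2/8}$ up to polynomial factors. At iteration $\tau$, the process is therefore waiting at the first state with $r>R=\sqrt{8\log\tau}$. By scaling, $r/R$ is asymptotically distributed as $D_n$. The loss there is about $e^{-r^2/8}=\tau^{-(r/R)^2}$. ∎

### 3.3 Escaping Trajectories Never Settle

**Theorem 3.3.** *Almost surely on $\mathcal E$:*

*(a) $\liminf_\tau\tau^a\mathcal L_\tau=0$ for every $a>0$.*

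*(b) $\limsup_\tau\mathcal L_\tau=\infty$ and $\limsup_\tau\min_i\|\mu_i^{(\tau)}\|=\infty$.*

*(c) If $n\ge3$, then $\liminf_\tau\|\mu_i^{(\tau)}\|=0$ for every $i$.*

Under gradient descent, the initialization selects one surviving mean for good. Under SGD with $n\ge3$, each mean is expelled and comes back infinitely often. The proof is in Appendix D.4.

**Proof Sketch.** By scale invariance, every finite pattern of jumps recurs at arbitrarily large scales. A large kick briefly leaves no mean near the teacher, which causes a spike. A suitable sequence of kicks makes each mean the closest in turn. Part (a) follows from the unbounded support of $D_n$ and a zero–one law. ∎

## 4 Conclusion

In over-parameterized score matching for one Gaussian, sampling replaces the exponent $1$ by a universal random exponent, and it replaces monotone convergence by long plateaus separated by spikes. The smaller loss does not mean that the mixture is better learned, since the distant components still carry their mass.

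Our results are asymptotic. The kicks described above have size at most of order $(\eta/b)r^3$, and one kick changes the loss appreciably only if it is of order at least $1/r$. We would therefore not expect to see the effect in the large-batch experiments of Zhang et al. (2025). For $n\ge3$, we have not classified the divergent trajectories outside $\mathcal E$, on which some means might stay clustered. The denoising form of the objective has additional gradient noise and needs a separate analysis.

## References

- G. Ben Arous and J. Černý. The arcsine law as a universal aging scheme for trap models. *Comm. Pure Appl. Math.*, 2008.
- J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.
- B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
- M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
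- J. Hawkes. Intersections of Markov random sets. *Z. Wahrsch. Verw. Gebiete*, 1977.
- J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. *Trans. Amer. Math. Soc.*, 1955.
- S. Ma, R. Bassily, and M. Belkin. The power of interpolation. *ICML*, 2018.
- M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*, 2019.
- K. Shah, S. Chen, and A. Klivans. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.
- U. Şimşekli, L. Sagun, and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.
- S. Strasman, S. Surendran, and S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.
- A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.
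- S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
- J. Wang, V. Charisopoulos, and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
- W. Xu, M. Fazel, and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.
- Y. Zhang, W. Xu, M. Zhou, M. Fazel, and S. S. Du. Convergence dynamics of over-parameterized score matching for a single Gaussian. arXiv:2511.22069, 2025.
- M. Zhou, W. Xu, M. Fazel, and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A Additional Preliminaries

We use three standard facts.

- **Gaussian tail.** $\mathbb P(\|x\|\ge s)\le e^{-(s-\sqrt d)^2/2}$ for $s\ge\sqrt d$.
- **Lévy's zero–one law.** Suppose a shift-invariant event of a Markov chain has probability bounded away from zero from all states in a set. Then it occurs almost surely whenever that set is visited infinitely often.
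- **Dynkin–Lamperti** (Bertoin, 1996, Chapter III). The overshoot of a stable subordinator of index $\alpha$ above level $1$ has density $\frac{\sin\pi\alpha}{\pi}z^{-\alpha}(1+z)^{-1}$ on $(0,\infty)$.

The map $(s,y)\mapsto T_sy$ is homogeneous. Hence, for $a>0$, the process $(Y(at),Z(at))_{t\ge0}$ has the law of $a^4(Y(t),Z(t))_{t\ge0}$.

**Lemma A.1.** *Almost surely $\sigma_1<\infty$ and $Y_1(\sigma_1-)<1<D_n$. The tail of $D_n$ and the law of $D_2$ are as stated in Theorem 3.2.*

*Proof.* Let $q=\lfloor n/2\rfloor$, so that $2(q-1)<m\le2q$. We make two observations.

1. After $q$ jumps larger than $z$, we have $Y_1>z$. Indeed, each such jump increases the number of coordinates above $z$ by two, or brings it to $m$.
2. $Y_1(t)$ is at most the sum of the jumps up to time $t$ with any $q-1$ of them omitted. Indeed, a retained jump $s$ increases each coordinate by at most $s$. An omitted jump decreases by at most two the number of coordinates bounded by the retained sum.

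By the first observation, $\sigma_1$ is at most the time of the $q$th jump larger than $1$. By the second, $D_n$ is at most the minimum of those $q$ jumps plus the sum of the preceding jumps of size at most $1$. That sum has moments of all orders, so $\mathbb P(D_n>z)\le Cz^{-q/4}$.

Conversely, for $z\ge1$, with probability at least $cz^{-q/4}$ the time interval $[0,1]$ contains exactly $q$ jumps larger than $z$ and its other jumps total less than $1$. Then $Y_1<1$ before the last of the $q$ jumps and $Y_1>z$ after it, so $D_n>z$.

By (3), the increments of the nondecreasing process $Y_1$ are bounded by those of $Z$. Thus $Y_1$ is right-continuous and increases only by jumps, and the closure of its range has Lebesgue measure zero. By scaling, every positive level belongs to that closure with the same probability. Fubini's theorem shows that this probability is zero, which gives the strict inequalities.

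For $n=2$ we have $Y_1=Z$. The stated density follows from the Dynkin–Lamperti formula by a change of variable. ∎

**Lemma A.2.** *Fix $s_1,\dots,s_l>0$ and $\epsilon>0$. Almost surely there are arbitrarily large $t$ with the following property, where $a=t^4$. The jumps in $[0,t]$ consist of $l$ jumps whose sizes, in time order, are within $\epsilon a$ of $as_1,\dots,as_l$, together with jumps of total size at most $\epsilon a$.*

*Proof.* Let $t_j=2^{j^2}$. Consider the event that the jumps in $(t_{j-1},t_j]$ have this form with $a=t_j^4$ and tolerance $\epsilon/2$. These events are independent. Their probabilities are bounded below by scaling, because $Z(1)$ can be arbitrarily small. Infinitely many of them therefore occur.

Also, $\mathbb P(Z(t_{j-1})>\epsilon t_j^4/2)\le C\epsilon^{-1/4}t_{j-1}/t_j$, which is summable. The Borel–Cantelli lemma finishes the proof. ∎

## B Proofs for Section 2

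**Proof of Theorem 2.1(a).** Let $U=\sum_i\|\mu_i\|^2$ and $\Sigma=\nabla_xv=\sum_iw_i\mu_i\mu_i^\top-vv^\top$. From (1) and $\nabla_xw_i=w_i(\mu_i-v)$,

$$
\tfrac12\sum_i\langle\mu_i,g_i\rangle=\|v\|^2+v^\top\Sigma x-\big\langle v,\nabla_x(\operatorname{tr}\Sigma+\|v\|^2)\big\rangle .
$$

By Gaussian integration by parts, this has expectation $\mathbb E[\|v\|^2+\|\Sigma\|_F^2-2v^\top\Sigma v]$.

Suppose $U\le\epsilon^2\le1$. Then $\Sigma\preceq\epsilon^2I$ and $\|g_i\|\le2w_i\|v\|(1+2\epsilon(\|x\|+\epsilon))$. Another integration by parts and Young's inequality give

$$\mathbb E[\|x\|^2\|v\|^2]\le2d\mathcal L+4Q,\qquad Q=\mathbb E\|\Sigma\|_F^2 .$$

Applying Jensen's inequality to the batch average, the next value $U'$ satisfies

$$
\mathbb EU'-U\le-4\eta\big[(1-2\epsilon^2)\mathcal L+Q\big]+4\eta^2\big[\mathcal L+C\epsilon(\mathcal L+Q)\big]\le-c\mathcal L
$$

for a small constant $\epsilon$, since $\eta<1$.

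From $U<\epsilon^2/2$, the maximal inequality shows that $U\le\epsilon^2$ forever with probability at least $1/2$. On that event, $\sum_\tau\mathcal L_\tau<\infty$ almost surely. The loss is continuous and vanishes only at $\mu=0$, because $v\equiv0$ forces $\Sigma\equiv0$. Hence recovery has probability at least $1/2$ from such states.

Now take any nonzero state. Let $\mu_i$ have maximal norm, and let $k$ be the number of means equal to it. Set every sample to $s\mu_i$ and let $s\to\infty$. All other weights vanish exponentially in $s$, so the limiting update multiplies these $k$ means by $1-2\eta/k$ and fixes the others. It decreases $U$ by at least $4\eta(1-\eta)U/n$.

Thus some finite sequence of batches leads to $U<\epsilon^2/2$. By continuity, so do all nearby sequences from all nearby states. By compactness, $\mathbb P(\mathcal R)$ is bounded below on every bounded set of initial states. Lévy's zero–one law proves (a). ∎

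**Proof of Theorem 2.1(b).** At each step, label the means so that $\|\mu_0\|\le\|\mu_1\|=r$, and put $\bar\mu=(\mu_0+\mu_1)/2$. Then $u=\langle\Delta,x\rangle-\langle\Delta,\bar\mu\rangle\le\langle\Delta,x\rangle$. By (a), it suffices to exclude the event that $r\to\infty$ while the gap stays bounded.

Suppose $r$ is large and $\|\Delta\|\ge r^{1/4}$. With probability at least $c$, every sample in the batch has $\|x\|\le2$ and $\langle\Delta,x\rangle\le-\|\Delta\|$. By (2), the new means are then $(1-2\eta)\mu_0+o(1)$ and $\mu_1+o(1)$, whose gap is at least $cr$. By the conditional Borel–Cantelli lemma, on the event under consideration we eventually have $\|\Delta\|<r^{1/4}$, and hence $\|\bar\mu\|\ge r/2$.

Since $w(1-w)|u|\le1$ and $\langle v,\Delta\rangle=\langle\Delta,x\rangle-u+(w-\frac12)\|\Delta\|^2$, we have $|\lambda|\le1+\|\Delta\|\|x\|+\|\Delta\|^2$. Moreover, $g_0+g_1=2v-2\lambda\Delta$. If $X$ is the largest sample norm in the batch, the next midpoint therefore eventually satisfies

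$$
\|\bar\mu'\|\le(1-\eta/2)\|\bar\mu\|+C\|\bar\mu\|^{1/2}X,
\qquad\text{so}\qquad
\|\bar\mu'\|^{1/2}\le(1-\eta/2)^{1/2}\|\bar\mu\|^{1/2}+CX .
$$

By the law of large numbers, the time averages of $\|\bar\mu\|^{1/2}$ are bounded. This contradicts $r\to\infty$. ∎

## C Preliminary Lemmas for Appendix D

At the start of each lemma, we label the means in order of increasing norm. We call $y=(\|\mu_1\|,\dots,\|\mu_m\|)$ the *radii* and write $r=y_1$. The labels and these values are kept fixed throughout the lemma. Put $\rho=|1-2\eta|<1$.

**Lemma C.1.** *Let $I=\{0\}$ or $\{0,1\}$. Let $g_i^I$ be the gradient for the student containing only the means in $I$, with $g_i^I=0$ for $i\notin I$. If $r\ge1$, then*

$$
\|g_i(x)-g_i^I(x)\|\le C\sum_{j\notin I}w_j(x)(\|\mu_j\|+\|x\|)^3 .
$$

*Proof.* If $J_1,J_2,J_3$ are independent indices with law $(w_j(x))_j$, then

$$
g_i=2\,\mathbb E\Big[\mathbf 1_{J_1=i}\big(\mu_{J_2}+\langle\mu_{J_2},\mu_{J_1}-\mu_{J_3}\rangle(x-\mu_{J_1})\big)\Big].
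$$

Redrawing each index outside $I$ from the law conditioned on $I$ gives $g_i^I$. The integrand changes only if the largest original index is some $j\notin I$. This has probability at most $3w_j$, and both integrands are then bounded by $C(\|\mu_j\|+\|x\|)^3$. ∎

**Lemma C.2 (Return to the origin).** *Suppose $r$ is large and*

$$
h:=\min_{j\ge1}\frac{\|\mu_j\|^2-\|\mu_0\|^2}{\max\{\|\mu_j-\mu_0\|,\ \|\mu_j\|^{1/2}\}}\ge1 .
$$

*With probability at least $1-Ce^{-ch^2}-Ce^{-r}$, after $\lceil C\log r\rceil$ steps we have $\|\mu_0\|\le r^{-3}$, and every other mean has moved by at most $r^{-3}$.*

Note that $h\ge\|\mu_1\|-\|\mu_0\|$.

*Proof.* If $\|x\|\le h/4$, then for $j\ge1$,

$$
\log\frac{w_j}{w_0}=\langle\mu_j-\mu_0,x\rangle-\frac{\|\mu_j\|^2-\|\mu_0\|^2}2\le-\frac{\|\mu_j\|^{1/2}}4 .
$$

Also, $h\le r^{3/2}$ and $g_0^{\{0\}}=2\mu_0$. By Lemma C.1, a batch of such samples multiplies $\mu_0$ by $1-2\eta$ and fixes the other means, up to errors of $r^{-10}$. After one such step, the current value of $h$ is at least $(1-\rho)r/2$. This remains true inductively for the next $O(\log r)$ such steps. The Gaussian tail bound and a union bound finish the proof. ∎

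Call a state *settled* if $\|\mu_0\|\le r^{-2}$, and *$\delta$-separated* if $y_{j+1}-y_j\ge\delta$ for $1\le j<m$. Define

$$
H(y)=y_1^{-3/8}+y_2^{-1/4}(y_3-y_2)^{-1/8}.
$$

Here and below, terms involving nonexistent coordinates are omitted, and for $m=1$ the condition $S<y_2$ is regarded as true. Only the threshold $r_*(\delta)$ depends on $\delta$.

**Lemma C.3 (One round).** *Fix $\delta\in(0,1]$. Start from a settled, $\delta$-separated state with $r\ge r_*(\delta)$, and put $\theta=r^{-2/3}$. Using auxiliary randomness, one can define a round of SGD ending at a stopping time, together with a success event and a random variable $S$ determined by that time, such that*

$$
\mathbb P(S>s)=r^{-1}s^{-1/4}\quad(s\ge r^{-4}),\qquad \mathbb P(\text{failure})\le Cr^{-1}H(y).
$$

*On success, the following hold.*

*(a) $S\le r^{3/2}$, and $|S-z|>2\theta S$ for every $z\in\{y_j-y_1,\ y_j:\ j\ge2\}$.*

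*(b) The round begins with a waiting phase of between $r^{-3}e^{r^2/8}$ and $r^3e^{r^2/8}$ steps, during which*

$$
\|\mu_0\|\le r^{-2},\ \text{ and every other mean is within }r^{-2}\text{ of its starting point.} \tag{W}
$$

*(c) After one further step, the kick,*

$$
\|\mu_0\|=S+O(1+r^{-3/4}S),\qquad \|\mu_1\|=y_1+S+O(r^{-2}+r^{-3/4}S),
$$

*and $\|\mu_j\|=y_j+O(r^{-2})$ for $j\ge2$.*

*(d) After $O(\log r)$ more steps, the round ends in a settled state. The closest mean is $\mu_0$ if $S<y_2$ and $\mu_2$ if $S>y_2$. The other means move by $O(r^{-2})$ during these steps.*

*Proof.* **Step 1: the log-odds.** Consider any state satisfying (W). The variable $u=\log(w_1/w_0)$ is Gaussian with mean $-r^2/2+O(r^{-1})$ and variance $\|\Delta\|^2=r^2+O(r^{-1})$. Its density is $\kappa e^{-u/2}\phi(u)$, where

$$
\kappa\asymp r^{-1}e^{-r^2/8},\qquad \phi(u)=\exp\Big(\varepsilon u-\frac{u^2}{2\|\Delta\|^2}\Big),\qquad \varepsilon=O(r^{-3}).
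$$

For all $u$ we have $\phi(u)\le C$ and $|\phi(u)-1|\le C(1+u^2)/r^2$.

Define $u_*$ by $(\eta/b)r^3e^{2u_*}=r^{-4}$, so that $e^{u_*}\asymp r^{-7/2}$. Call a sample a *hit* if $u>u_*$. Integrating the density gives

$$
\mathbb P(\text{hit})\asymp p:=r^{3/4}e^{-r^2/8},\qquad \mathbb E[e^u;\ u\le u_*]\le Cp\,r^{-7/2}. \tag{4}
$$

Given a hit, $u-u_*$ is within total variation $O(r^{-2}\log^2r)$ of an exponential variable of mean $2$. Hence $(\eta/b)r^3e^{2u}$ is within that distance of the law prescribed for $S$.

**Step 2: the remaining means.** Since $w_j\le(w_j/w_0)^{1/2}$, for $j\ge1$ we have

$$
\mathbb Ew_j\le\exp\Big(\frac{\|\mu_j-\mu_0\|^2}8-\frac{\|\mu_j\|^2-\|\mu_0\|^2}4\Big)\le\exp\Big(-\frac{y_j^2}8+\frac{y_j}{r^2}\Big). \tag{5}
$$

For $j\ge2$ we have $y_j^2\ge r^2+\delta y_j$. Thus $\chi(x)=\sum_{j\ge2}w_jy_j^3$ satisfies $\mathbb E\chi\le pr^{-20}$.

Call a sample *regular* if $\|x\|\le r$ and $\chi(x)\le r^{-10}$. A sample is irregular with probability at most $2pr^{-10}$. For a regular sample, Lemma C.1 shows that, up to errors $O(\chi)$, the gradients $g_0,g_1$ are given by the two-mean formula (2) and the other gradients vanish. In that formula,

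$$
\lambda=w^2(1-w)\|\Delta\|^2+O(w/r). \tag{6}
$$

**Step 3: waiting.** For a regular sample that is not a hit, $w\le e^u\le Cr^{-7/2}$, so $\lambda=O(w/r)$. Consequently,

$$
g_0=2\mu_0+O(r^{-5/2}),\qquad \|g_j\|\le C(e^u+\chi)\quad(j\ge1).
$$

A batch of such samples preserves $\|\mu_0\|\le r^{-2}$, because $\rho r^{-2}+Cr^{-5/2}\le r^{-2}$.

End the waiting phase at the first batch containing a hit or an irregular sample, or as soon as the total path length of $\mu_1,\dots,\mu_m$ exceeds $r^{-2}$. Until then (W) holds, and each batch contains a hit with conditional probability $\asymp p$. The phase therefore has mean length $O(1/p)$.

By (4), the expected path length is $O(r^{-7/2})$, so it exceeds $r^{-2}$ with probability $O(r^{-3/2})$. The final batch contains an irregular sample or two hits with probability $O(r^{-10})$. By a union bound and Markov's inequality, the phase ends with a hit at a time outside the range in (b) with probability $O(r^{-2})$. Declare all these outcomes failures.

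**Step 4: the kick.** If the final batch contains a hit, let $x$ be its first hit. Given the past, $x$ is a Gaussian sample conditioned on $u>u_*$. By Step 1, we can draw $S$ with exactly the prescribed law so that

$$S=(\eta/b)r^3e^{2u}$$

except with probability $O(r^{-2}\log^2r)$. If there is no hit, draw $S$ independently.

Declare failure if this equality fails, if the component of $x$ orthogonal to $\Delta$ has norm above $r^{1/4}$, or if (a) fails. The orthogonal component is standard Gaussian. Condition (a) fails with probability at most $r^{-11/8}+Cr^{-1}\theta\delta^{-1/4}$. For $r\ge r_*(\delta)$, all failures so far have total probability $O(r^{-11/8})$.

Otherwise, $w\asymp(S/r^3)^{1/2}\le r^{-3/4}$ and $|u|=O(\log r)$. With $\mathbf e=\Delta/\|\Delta\|$, we obtain

$$
x=\tfrac r2\mathbf e+O(r^{1/4}),\qquad \mu_1=r\mathbf e+O(r^{-2}),\qquad \frac\eta b\lambda=\frac Sr\big(1+O(r^{-3/4})\big)+O(w/r),
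$$

where the last estimate uses (6). Substituting in (2),

$$
-\frac\eta bg_0=S\mathbf e+O(r^{-3/4}S+wr+r^{-2}),\qquad
-\frac\eta bg_1=S\mathbf e+O(r^{-3/4}S+w+r^{-2}).
$$

The arithmetic–geometric mean inequality gives $wr\le C(1+S/r)$ and $w\le C(r^{-2}+S/r)$. The other samples in the batch contribute $O(r^{-2})$. This proves (c).

**Step 5: return.** Apply Lemma C.2 after the kick, when the second smallest norm lies in $[r-1,3r^{3/2}]$. If $S\ge r/2$, the errors in (c) are at most $\theta S/2$.

If $S<y_2$, then $\mu_0$ has the smallest norm, by a margin of at least $r^{1/3}/2$. This follows from (c) when $S<r/2$, and from (a) and (c) otherwise. Lemma C.2 then fails with probability $O(r^{-2})$.

If $S>y_2$, then $\mu_2$ has the smallest norm, by a margin of at least $\min\{r^{1/3},y_3-y_2-1\}$. Lemma C.2 is then inapplicable or fails with conditional probability at most $C(y_3-y_2)^{-1/8}+Cr^{-2}$; this bound is trivial if $y_3-y_2\le2$.

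Declare these outcomes failures as well. Since $\mathbb P(S>y_2)=r^{-1}y_2^{-1/4}$, the total failure probability is at most $Cr^{-1}H(y)$. ∎

**Lemma C.4.** *In the setting of Lemma C.3, any state satisfying (W) and $\|\mu_0\|\le e^{-r^2/4}$ has $\log(1/\mathcal L)=r^2/8+O(\log r)$.*

*Proof.* Jensen's inequality and (5) give $\mathcal L\le\sum_j\|\mu_j\|^2\mathbb Ew_j\le Cr^2e^{-r^2/8}$.

Regular hits have probability at least $cp$. For such a sample, $w_0+w_1\ge1/2$, so $w_1\ge cr^{-7/2}$ and

$$\|v\|\ge w_1\|\mu_1\|-\|\mu_0\|-\chi\ge cr^{-5/2}.$$

Thus $\mathcal L\ge cr^{-5}p$. ∎

## D Proofs for Section 3

### D.1 A Supermartingale That Keeps the Radii Apart

For a constant $A$ to be chosen, let

$$
V(y)=A\sum_iy_i^{-1/8}+\sum_{i<j}|y_j-y_i|^{-1/8}.
$$

Define $V_\delta\le V$ by replacing each $|y_j-y_i|$ with $\max\{|y_j-y_i|,\delta\}$. The two functions agree on $\delta$-separated states.

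**Lemma D.1.** *For sufficiently large $A$ and $r_*(\delta)$, the radii $y'$ at the end of a round satisfy*

$$
\mathbb E[V_\delta(y');\ \text{success}]\le V(y)-c\,r^{-1}H(y).
$$

*Proof.* On success, $y'$ is within $O(r^{-2})$ of the sorted version of a vector $\tilde y$ of the following form. Replace $y_1$ by $y_1+S''$ and, if $S>y_2$, replace $y_2$ by $S'$, where $|S'-S|,|S''-S|\le\theta S$. Hence

$$V_\delta(y')\le V(\tilde y)+C\delta^{-9/8}r^{-2}.$$

If $S>y_2$, Lemma C.3(a) gives $S'\ge y_2$, $\ y_1+S''-S'\ge r/2$, and $|S'-y_j|\ge|S-y_j|/2$ for $j\ge3$.

Define $f_\theta(s)=(|1-s|-\theta s)^{-1/8}-1$ when $|1-s|>2\theta s$, and $f_\theta(s)=-1$ otherwise. Comparing terms, on success we have

$$
V(\tilde y)\le V(y)+F_1(S)+F_2(S)+F_3(S), \tag{7}
$$

where

$$
\begin{aligned}
F_1(s)&=A\big[(r+s/2)^{-1/8}-r^{-1/8}\big],\\
F_2(s)&=\sum_{j\ge2}(y_j-y_1)^{-1/8}f_\theta\Big(\frac s{y_j-y_1}\Big),\\
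F_3(s)&=\mathbf 1_{s>y_2}\Big[2r^{-1/8}+2\sum_{j\ge3}|s-y_j|^{-1/8}-(y_3-y_2)^{-1/8}\Big].
\end{aligned}
$$

The right side of (7) is nonnegative for every $S$, because each subtracted term cancels a different term of $V(y)$. Its expectation on success is thus at most its full expectation,

$$V(y)+r^{-1}\int_{r^{-4}}^\infty(F_1+F_2+F_3)\,d\Pi .$$

We bound the three integrals in turn.

**The term $F_1$.** It is nonpositive. Restricting to $s\ge r$ shows that its integral is at most $-cAr^{-3/8}$.

**The term $F_2$.** Uniformly in small $\theta$, we have $f_\theta(s)=O(s)$ near zero and $|f_\theta(s)|\le2|1-s|^{-1/8}+1$ everywhere. By dominated convergence, as $\theta\to0$, the quantity $4\int_0^\infty f_\theta\,d\Pi$ tends to

$$
\begin{aligned}
\int_0^\infty\big(|1-s|^{-1/8}-1\big)s^{-5/4}ds
&=\Gamma(\tfrac78)\left[\frac{\Gamma(-\frac14)}{\Gamma(\frac58)}+\frac{\Gamma(\frac38)}{\Gamma(\frac54)}\right]\\
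&=\frac{\pi\,\Gamma(\frac78)}{\Gamma(\frac58)\Gamma(\frac54)}\left[\frac1{\sin(3\pi/8)}-\frac1{\sin(\pi/4)}\right]<0 .
\end{aligned}
$$

Here we split the integral at $1$ into two beta integrals and used Euler's reflection formula. Since $f_\theta\ge0$ on $(0,1/2)$ and $r^{-4}\le\delta/2$, omitting $s<r^{-4}$ only decreases the integral of $F_2$. By the homogeneity of $\Pi$, that integral is nonpositive for large $r$.

**The term $F_3$.** For every $z$, splitting according to whether $|s-z|\le y_2$ gives $\int_{y_2}^\infty|s-z|^{-1/8}\Pi(ds)\le Cy_2^{-3/8}$. The integral of $F_3$ is therefore at most

$$Cr^{-3/8}-y_2^{-1/4}(y_3-y_2)^{-1/8}.$$

Choose $A$ large enough to absorb $Cr^{-3/8}$. Then choose $r_*(\delta)$ large enough that $C\delta^{-9/8}r^{-2}$ is small compared with $r^{-11/8}$. ∎

### D.2 Coupling with the Limit Process

Start from a settled, $\delta$-separated state with radii $y^0$ and $y^0_1\ge r_*(\delta)+1$. Run successive rounds $k=0,1,\dots$, with starting radii $y^k$ and $r_k=y_1^k$. Stop if

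1. a round fails,
2. $y^k$ is not $\delta$-separated, or
3. $r_k<r_0-1$.

Let $\mathcal G$ be the event that we never stop. Sums over $k$ range over the rounds that are started.

Set $V_\delta(y^k)$ to zero after a failure, and freeze it at the other stops. By Lemma D.1 it is a nonnegative supermartingale, and

$$
\mathbb E\sum_kr_k^{-11/8}\le\mathbb E\sum_kr_k^{-1}H(y^k)\le CV(y^0). \tag{8}
$$

The three kinds of stop have probabilities at most

$$
CV(y^0),\qquad \delta^{1/8}V(y^0),\qquad Cr_0^{-5/8}V(y^0), \tag{9}
$$

respectively. The first bound follows from Lemma C.3 and (8). The second is the maximal inequality. The third follows from $r_{k+1}\ge r_k-Cr_k^{-2}$, (8), and Markov's inequality.

We now realize the rounds using the Poisson process of Section 1.3. Put $t_0=0$, and let $(t_{k+1},S_k)$ be the first jump after $t_k$ of size greater than $r_k^{-4}$. Given the past, $S_k$ has exactly the law in Lemma C.3, and $t_{k+1}-t_k$ is exponential with mean $1/r_k$. Sample round $k$ from its conditional law given $S=S_k$, and continue with fresh samples after a stop. The resulting trajectory has the law of SGD.

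Let $\xi_k$ be the total size of the skipped jumps in $(t_k,t_{k+1})$. Its conditional mean is $r_k^{-4}/3$. On success, Lemma C.3 gives

$$\|y^{k+1}-T_{S_k}y^k\|_\infty\le Cr_k^{-2}+r_k^{-2/3}S_k .$$

Set $y(t)=y^k$ on $[t_k,t_{k+1})$. Until a stop, (3) yields

$$
\|y(t)-Y(t)\|_\infty\le\|y^0\|_\infty+\sum_k(Cr_k^{-2}+\xi_k)+\sum_{t_{k+1}\le t}r_k^{-2/3}S_k .
$$

By (8), the first sum is almost surely finite, and $r_k\to\infty$ on $\mathcal G$. Also $t_k\to\infty$ on $\mathcal G$, since otherwise $\sum_kS_k<\infty$ and the radii would be bounded. Therefore, almost surely on $\mathcal G$,

$$
\sup_{t'\le t}\|y(t')-Y(t')\|_\infty=o(Z(t))\qquad(t\to\infty). \tag{10}
$$

**Lemma D.2.** *With $R=\sqrt{8\log\tau}$, we have $\mathbf 1_{\mathcal G}\big(\Gamma_\tau-Y_1(\sigma_R)^2/R^2\big)\to0$ in probability.*

*Proof.* Choose $k$ with $t_k\le\sigma_R<t_{k+1}$. By scaling, the law of

$$R^{-1}\big(Y_1(\sigma_R-),\,Y_1(\sigma_R),\,Z(\sigma_R)\big)$$

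does not depend on $R$. On $\mathcal G$, (10) therefore gives

$$
\max_{i<k}r_i\le Y_1(\sigma_R-)+o_{\mathbb P}(R),\qquad r_k=Y_1(\sigma_R)+o_{\mathbb P}(R).
$$

By Lemma A.1, for small $\epsilon>0$ and large $\tau$, outside a part of $\mathcal G$ of arbitrarily small probability,

$$
\max_{i<k}r_i\le(1-\epsilon)R,\qquad (1+\epsilon)R\le r_k\le R/\epsilon .
$$

In that case $k\le R^{11/8}\sum_ir_i^{-11/8}$, and each earlier round takes at most $2R^3\tau^{(1-\epsilon)^2}$ steps. By (8), these rounds end before iteration $\tau/2$, except with probability tending to zero. The waiting phase of round $k$ lasts more than $\tau$ steps, so it contains the whole interval $[\tau/2,\tau]$.

With probability tending to one, all samples in the last $\lceil R^3\rceil$ steps before $\tau$ have norm at most $\sqrt R$. For such samples, $w_j\le\exp(-0.4\|\mu_j\|^2)$ for $j\ge1$. By Lemma C.1, each of these steps satisfies $\|\mu_0'\|\le\rho\|\mu_0\|+e^{-r_k^2/3}$.

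Since $r_k\le R/\epsilon$, it follows that $\|\mu_0^{(\tau)}\|\le e^{-r_k^2/4}$ for large $\tau$. Lemma C.4 now gives $\Gamma_\tau=r_k^2/R^2+o(1)$. ∎

**Lemma D.3.** *Almost surely on $\mathcal G$, the event $\mathcal E$ and conclusions (b) and (c) of Theorem 3.3 hold.*

*Proof.* We first build a deterministic sequence of jumps. Call $s$ *large* for $y$ if $s>y_m$. For $m\ge2$, a large jump gives $T_sy=(y_3,\dots,y_m,s,y_1+s)$. For any $m$, applying $2m$ large jumps to zero produces a positive, strictly increasing vector. Follow these with one more large jump.

For $n\ge3$, continue as follows. Rank the means $0,\dots,m$ by norm, and let them move as in Lemma C.3 without error terms. A large jump lowers every rank by $2$ modulo $n$. A jump slightly greater than $y_2-y_1$ exchanges ranks $1$ and $2$. Finitely many such moves bring each mean to rank $0$ at some point, without creating ties.

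Apply Lemma A.2 to the whole sequence with a small $\epsilon$. At the large scales $a$ that it provides, (3) and (10) show that $y(\cdot)/a$ follows the deterministic vectors within $C\epsilon$. Each prescribed jump exceeds $1$, so it is one of the $S_k$.

After the first $2m$ prescribed jumps, the gap is at least $ca$, which proves $\mathcal E$. From then on, the rounds between prescribed jumps have $S_k\le\epsilon a$ and change no ranks, while the prescribed jumps change the ranks as planned. For $n\ge3$, each mean therefore ends some round with norm $O(a^{-2})$. This proves (c).

Immediately after the kick for prescribed jump number $2m+1$, both the smallest norm and the gap are at least $ca$, by Lemma C.3(c). For $\|x\|\le1$, all weights except that of the closest mean are then exponentially small. Hence $\|v(x)\|\ge ca$ for these $x$, and $\mathcal L\ge ca^2$. This proves (b). ∎

### D.3 Proof of Theorem 3.1

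**(a)** We may assume that $K$ is large. Lemma C.2 applies with $h,r\ge K$. Except with probability $Ce^{-cK}$, it produces a settled, $(K-1)$-separated state with $V\le CK^{-1/8}$. By (9) with $\delta=1$, the event $\mathcal G$ then has probability at least $1-CK^{-1/8}$. Lemma D.3 proves (a).

**(b)** Put $M=\|\mu_{\rm init}\|$, and fix $\epsilon>0$ and $K\ge1$. As $M\to\infty$, the variables $\|\mu_i^{(0)}\|-M$ converge in law to independent standard Gaussians. There is therefore $\delta_0\in(0,1)$ such that, for large $M$, with probability at least $1-\epsilon$,

$$
\operatorname{gap}(\mu^{(0)})\ge2\delta_0,\qquad \max_i\|\mu_i^{(0)}-\mu_{\rm init}\|\le1/\delta_0 .
$$

Then Lemma C.2 applies with $h\ge\delta_0\sqrt M$. With probability $1-o(1)$, we reach a settled, $\delta_0$-separated state whose radii are within $2/\delta_0$ of $M$. There $V\le C\delta_0^{-1/8}$. Choose $\delta\le\delta_0$ with $C(\delta/\delta_0)^{1/8}\le\epsilon$, and run the coupling.

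Apply Lemma A.2 to the sequence $1,2,\dots,m$ with tolerance $1/10$. There is a time $t^*$, independent of $M$, such that with probability at least $1-\epsilon$ this pattern occurs at some $t\le t^*$ with $a=t^4\ge100(K+1/\delta_0)$.

Since $1/r_k\le1$ is the conditional mean of the exponential time $t_{k+1}-t_k$, memorylessness gives $\mathbb E\sum_{t_k\le t^*}r_k^{-1}\le t^*+1$. Also $H(y^k)\le C\delta^{-1/8}M^{-1/4}$. The probability that a round started by time $t^*$ fails is thus $o(1)$. By (9), the other stops have total probability at most $\epsilon+o(1)$.

Suppose the pattern occurs and there is no stop by time $t$. For large $M$, its jumps are all smaller than $M/2$, so each round adds $S_k$ to the smallest radius. The accumulated error is at most $C\sum_kr_k^{-2}+CM^{-2/3}Z(t^*)$, which tends to zero in probability by (8).

The $m$ prescribed jumps therefore go to different means, and the radii end within $a/4$ of $M+a,\dots,M+ma$. The gap is then at least $a/2\ge K$. By (a) and the strong Markov property,

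$$
\liminf_{M\to\infty}\mathbb P(\mathcal E)\ge1-3\epsilon-CK^{-1/8}.
$$

Let $\epsilon\to0$ and $K\to\infty$. ∎

### D.4 Proofs of Theorems 3.2 and 3.3

Let $\tau_K$ be the first iteration with gap at least $K$. The events $\{\tau_K<\infty\}$ decrease to $\mathcal E$ as $K\to\infty$.

**Proof of Theorem 3.2.** Let $f$ be Lipschitz with $|f|\le1$. The variable $Y_1(\sigma_R)/R$ has the law of $D_n$. From any state with gap at least $K$, Lemma D.2 and the proof of Theorem 3.1(a) give

$$
\limsup_{\tau\to\infty}\big|\mathbb Ef(\Gamma_\tau)-\mathbb Ef(D_n^2)\big|\le CK^{-1/8}. \tag{11}
$$

A finite shift of the iteration count does not affect this bound. The strong Markov property at $\tau_K$ and Fatou's lemma therefore give, for any initialization,

$$
\limsup_{\tau\to\infty}\big|\mathbb E[f(\Gamma_\tau);\mathcal E]-\mathbb P(\mathcal E)\,\mathbb Ef(D_n^2)\big|\le CK^{-1/8}+2\,\mathbb P(\{\tau_K<\infty\}\setminus\mathcal E).
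$$

The right side tends to zero as $K\to\infty$. This proves the convergence, and Lemma A.1 gives the properties of the limit. ∎

**Proof of Theorem 3.3.** Conclusions (b) and (c) are shift-invariant. By Lemma D.3 and the proof of Theorem 3.1(a), they hold with probability at least $1-CK^{-1/8}$ from any state with gap at least $K$. Applying the strong Markov property at $\tau_K$ and letting $K\to\infty$ shows that they hold almost surely on $\mathcal E$.

For (a), fix a positive integer $a$. Since $\mathbb P(D_n^2>a+1)>0$, (11) shows that the shift-invariant event $\{\limsup_\tau\Gamma_\tau\ge a\}$ has probability bounded away from zero from all states with sufficiently large gap. On $\mathcal E$, such states are visited infinitely often. Lévy's zero–one law gives $\limsup_\tau\Gamma_\tau=\infty$ almost surely on $\mathcal E$, which is (a). ∎
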